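\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Gap}{Gap}

\title{How Long Can Fairness Constraints Keep Recovering From Biased Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum \& Stangl and Sharma \& Deshpande show that an equal opportunity constraint can recover the Bayes optimal classifier from heavily biased data. In a machine learning pipeline, however, the classifier is retrained many times, and the errors of each model distort the data of the next. We ask how many samples per stage are needed to keep recovering the original classifier for $T$ stages, when the bias varies over time and feedback can multiply the current error by a gain $L$.

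We prove a dichotomy. If the hypothesis class has finite Littlestone dimension, then $\Theta(\log T)$ samples per stage are necessary and sufficient for every gain, however large. For every other class of finite VC dimension there is a sharp transition at $L=1$: the optimal sample size is logarithmic in $T$ below it, polynomial at it, and exponential above it. The lower bound applies to all learning algorithms, even on noise-free, perfectly fair data with arbitrarily mild selection bias. We also prove a linear lower bound, tight up to a logarithmic factor, for pipelines in which each model labels the data of its successor.
\end{abstract}

\section{Introduction}

A fairness constraint can make a classifier more accurate. Blum \& Stangl \cite{BS} consider training data in which one group is under-represented and has some of its positive labels flipped. Under two inequalities on the bias parameters, the best equal opportunity classifier on this data is the Bayes optimal classifier of the original distribution. Sharma \& Deshpande \cite{SD} extend this result in several directions, including to Massart noise. They then ask whether recovery can last over long or infinite time horizons in a machine learning pipeline, and give necessary conditions when the bias is applied repeatedly before a classifier is trained.

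These results concern one round of training on an exactly known distribution. A pipeline trains a model at every stage, from finitely many samples, and the deployed model influences the data collected next. Such feedback can amplify small disparities \cite{Ensign,Hashimoto}. Suppose that an error $e$ in one model can move the next stage's labeling rule a distance $Le$ from the truth, and that fair training recovers that rule up to a sampling error $\alpha$. The errors then obey
\[
e_t\le L\,e_{t-1}+\alpha .
\]
For $L>1$ this guarantee deteriorates exponentially, although the bias is successfully corrected at every stage. Can a better learning algorithm escape this recursion?

We show that the answer depends only on whether the Littlestone dimension of the hypothesis class is finite. The number of samples per stage needed for $T$ stages is as follows (Theorem \ref{thm:main}).
\begin{center}
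\begin{tabular}{lccc}
\toprule
Littlestone dimension & $L<1$ & $L=1$ & $L>1$\\
\midrule
finite & $\Theta(\log T)$ & $\Theta(\log T)$ & $\Theta(\log T)$\\
infinite & $\Theta(\log T)$ & $\Omega(T)$, $O(T^2\log T)$ & $\Omega(L^T)$, $O(L^{2T})$\\
\bottomrule
\end{tabular}
\end{center}
The first row includes decision trees of bounded size with equality tests on categorical attributes over infinite alphabets. The second includes thresholds on a rational-valued score, and hence linear classifiers. The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:model} defines the pipeline, states the dichotomy, and analyzes plain fair retraining (Proposition \ref{prop:plain}).
\item In Section \ref{sec:upper}, we round the fair classifier to a canonical one that is unchanged by perturbations much larger than its own error. For finite Littlestone dimension, all stages of an infinite pipeline then output the same accurate classifier (Theorem \ref{thm:upper}).
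\item In Section \ref{sec:lower}, we show that for every other class, errors of order $1/n$ from $n$ samples accumulate as in the recursion, whatever the learner does (Theorem \ref{thm:lower}).
\item Section \ref{sec:self} treats pipelines in which each model labels the next data set (Theorem \ref{thm:self}).
\end{itemize}

\section{Related Work}

The closest work is that of Sharma \& Deshpande \cite{SD}. We use their distributional assumptions, together with the bias model and recovery conditions of \cite{BS}, and Lemma \ref{lem:onestep} is a quantitative form of their Lagrangian argument. Our time-varying model differs from theirs. They compose the bias with itself, whereas we keep it in the recoverable range and let the errors of trained models accumulate. Maity et al.\ \cite{Maity} characterize recovery in one round under subpopulation shift.

In performative prediction, retraining converges when the feedback is weak enough to give a contraction \cite{Perdomo}. Hardt \cite{Hardt26} treats time-varying effects under uniform contraction, and geometric sums like ours appear in the upper bounds of Rodemann et al.\ \cite{Rodemann}. Farina \& Perdomo \cite{FP} obtain performative stability from online learning. A performatively stable model need not be close to the original classifier, which is our target.

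For iterated Bayesian learning, Chazelle \& Wang \cite{CW} show that logarithmically growing samples sustain a hypothesis from a finite class, and that slightly superlinear growth suffices in a Gaussian model. Their search for an empty annulus around the target is a precursor of our choice of scale. Amin et al.\ \cite{Amin} and Dmitriev et al.\ \cite{Dmitriev} study learners that remember the past and receive a mixture of true and model-generated labels. We know of no earlier characterization of the classes that withstand amplifying feedback.

Our tools come from the study of the Littlestone dimension \cite{Littlestone} in private learning \cite{ALMM,BLM}. The use of Ramsey's theorem on thresholds follows Alon et al.\ \cite{ALMM}. Our rank function is a variant of the irreducibility of Ghazi et al.\ \cite{GGKM}, and we extract nearly unanimous subsets as Malliaris \& Shelah \cite{MS} do. We use a public random seed as in replicable learning \cite{ILPS}, and break ties by min-wise hashing \cite{Broder}. Replicability alone does not suffice here. It protects the output against resampling, whereas we need protection against changes in the distribution that exceed the output's error.

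\section{Data Bias Models \& Fair Pipelines}\label{sec:model}

Data points are triples $(X,A,Y)$ with features in a countable set $\mathcal X$, a group $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Let $\cF$ be a class of binary functions on $\mathcal X$ with finite VC dimension and at least two non-constant members. As in \cite{BS}, the class $\cH$ consists of the group-aware classifiers $h$ with $h(\cdot,0),h(\cdot,1)\in\cF$. Let $v$ be its VC dimension.

The Littlestone dimension $\Ldim(\cH)$ is the largest depth of a complete binary tree, with points at its internal nodes, such that the labeling along every root-to-leaf path is realized by some $h\in\cH$. We set $\Ldim(\emptyset)=-1$. Note that $\Ldim(\cF)\le\Ldim(\cH)\le2\Ldim(\cF)$.

\subsection{One Stage of Biased Data}

Fix $r,q\in(0,1)$ and $\delta\in[0,1/2)$. Write $\Gap(f)=TPR_0(f)-TPR_1(f)$ for the difference of the group-wise true positive rates, so that equal opportunity \cite{HPS} means $\Gap(f)=0$. A \emph{fair Massart distribution with rule $g\in\cH$} is one in which
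\[
\Pr(A=0)=r,\qquad \Pr(Y=1\mid A)=q,\qquad \Pr(Y\ne g(X,A)\mid X,A)\le\delta,\qquad \Gap(g)=0 .
\]

Bias with parameters $\theta=(\beta_p,\beta_n,\nu)$ acts on group $0$. Its positives are kept with probability $\beta_p$ and its negatives with probability $\beta_n$. Each retained positive is then relabeled negative with probability $\nu$. Fix a compact set $\Theta\subset(0,1]^2\times[0,1)$ that contains the unbiased choice $(1,1,0)$ and on which the recovery conditions of \cite{BS,SD} hold:
\begin{equation}\label{eq:region}
\begin{aligned}
(1-r)(1-2\delta)+r\big((1-\delta)\beta_p(1-2\nu)-\delta\beta_n\big)&>0,\\
(1-r)(1-2\delta)+r\big((1-\delta)\beta_n-\delta\beta_p(1-2\nu)\big)&>0.
\end{aligned}
\end{equation}
This allows biases under which unconstrained training rejects all of group $0$.

\subsection{Pipelines with Feedback}

The original distribution $D$ is fair Massart, with rule $h^*$ and marginal $P$ on $(X,A)$. Let $\dist(f,g)=P(f\ne g)$. If $\dist(h,h^*)\le\epsilon$, then on $D$ the classifier $h$ has excess error at most $\epsilon$ and violates equal opportunity by $O(\epsilon)$. Fix $\kappa\in(0,1)$, which may be arbitrarily close to $1$.

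\begin{definition}
A \emph{pipeline with gain $L\ge0$} starts from $h_0=h^*$. At stage $t=1,2,\dots$, the environment chooses $\theta_t\in\Theta$ and a fair Massart distribution $D_t$ whose marginal $P_t$ and rule $g_t$ satisfy
\begin{equation}\label{eq:legal}
\kappa P\le P_t\le P/\kappa,\qquad \dist(g_t,h^*)\le L\cdot\dist(h_{t-1},h^*).
\end{equation}
The learner receives $n_t$ independent samples from $\tilde D_t$, the $\theta_t$-biased version of $D_t$, and outputs a classifier $h_t$, not necessarily in $\cH$.
\end{definition}

The first condition in \eqref{eq:legal} allows feature-dependent selection bias, and the second is the feedback. The learner knows $\cH$, $t$, $L$ and the fixed constants. It may use private coins and a public random seed, which is shared by all stages and independent of $D$. It does not know $P$ or $\theta_t$. Like a downstream user who receives only a data set, it sees neither earlier samples nor earlier models. The environment sees the seed and the entire past.

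Let $n^*(T)$ be the least $n\ge1$ for which some learner with $n_t=n$ guarantees, for every $D$ and every environment,
\begin{equation}\label{eq:success}
\Pr\big(\dist(h_t,h^*)\le\epsilon\text{ for all }t\le T\big)\ge 9/10 .
\end{equation}
Put $c_0=r(1-\kappa)\min\{q,1-q\}/8$. The letters $c,C$ denote positive constants that depend only on $r,q,\delta,\kappa,\Theta$.

\begin{theorem}\label{thm:main}
Fix $\cH$, $L\ge0$ and $0<\epsilon<c_0/(1+L)$, and let $T\to\infty$.
\begin{enumerate}
\item If $\Ldim(\cH)<\infty$ or $L<1$, then $n^*(T)=\Theta(\log T)$.
\item If $\Ldim(\cH)=\infty$ and $L=1$, then $n^*(T)=\Omega(T)$ and $n^*(T)=O(T^2\log T)$.
\item If $\Ldim(\cH)=\infty$ and $L>1$, then $n^*(T)=\Omega(L^T)$ and $n^*(T)=O(L^{2T})$.
\end{enumerate}
\end{theorem}

\subsection{Plain Fair Retraining}

We impose equal opportunity through an exact penalty.

\begin{lemma}\label{lem:onestep}
There are constants $\Lambda,c>0$ with the following property. Take a fair Massart distribution with rule $g$ and marginal $P'$, bias it by any $\theta\in\Theta$, and evaluate $\Phi(f)=\err(f)+\Lambda|\Gap(f)|$ on the biased distribution. Then $\Phi(f)-\Phi(g)\ge c\,P'(f\ne g)$ for every classifier $f$.
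\end{lemma}

Let $\hat g_t$ minimize the empirical version of $\Phi$ over $\cH$ at stage $t$, with the convention $0/0=0$.

\begin{proposition}\label{prop:plain}
If $h_t=\hat g_t$ at every stage, then with probability at least $9/10$, for all $T$,
\[
\dist(h_T,h^*)\le C\sum_{t=1}^T L^{T-t}\sqrt{\frac{v+\log(t+1)}{n_t}} .
\]
\end{proposition}

Both statements are proved in Appendix \ref{app:model}.

\section{Recovering over an Infinite Time Horizon for Littlestone Classes}\label{sec:upper}

Our positive result holds under a stronger form of feedback. In a \emph{corrupted pipeline}, the environment may also replace $\tilde D_t$ by any distribution within total variation distance $L\cdot\dist(h_{t-1},h^*)$ of it. The errors of the deployed model can then break both the fairness and the Massart assumptions. For example, members of a group may leave at a rate proportional to the excess error they suffer.

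\begin{theorem}\label{thm:upper}
Let $d=\Ldim(\cH)<\infty$, $L\ge0$ and $\epsilon\in(0,1)$. There is a learner that uses
\[
n_t=\big(C(1+L)\big)^{O(d^2\log(d+1))}\,\frac{\log(t+1)}{\epsilon^2}
\]
samples at stage $t$ and, in every corrupted pipeline with gain $L$, satisfies with probability at least $9/10$
\[
h_1=h_2=h_3=\cdots\qquad\text{and}\qquad\dist(h_1,h^*)\le\epsilon .
\]
\end{theorem}

\subsection{Rounding the Fair Classifier}

For a classifier $f$ and a set $W$ of points, let $\cH[f,W]=\{h\in\cH: h=f\text{ on }W\}$. For $0\le j\le d+1$ define
\[
\cC_j=\big\{f:\ \Ldim(\cH[f,W])\ge j\text{ whenever }|W|\le 2d+1-j\big\}.
\]
Then $\cH\subseteq\cC_0$, and taking $W=\emptyset$ shows that $\cC_{d+1}=\emptyset$. We call the members of $\cC=\cC_0\cup\dots\cup\cC_d$ \emph{codewords}. The \emph{rank} of a codeword $f$ is the largest $j$ with $f\in\cC_j$. These definitions do not involve $P$.

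\begin{lemma}\label{lem:center}
The class $\cC$ is countable and $\Ldim(\cC)\le d$. Let $N_d=2(4d+2)^d$. If at least $N_d$ codewords of rank $j$ lie within distance $\rho$ of $h^*$, then a codeword of rank greater than $j$ lies within distance $2\rho$ of $h^*$.
\end{lemma}

The learner uses a constant $K=C(1+L)\ge1$, together with
\[
\Gamma=5K^2,\qquad I=\big\lceil20\big(2d+(d+1)\ln N_d\big)\big\rceil .
\]
The seed consists of a uniform index $i\in\{2,\dots,I+1\}$ and an independent uniform priority in $[0,1]$ for each codeword. Put $\rho=\epsilon\Gamma^{-i}$. Stage $t$ proceeds as follows.
\begin{enumerate}
\item Compute the fair classifier $\hat g_t$.
\item Collect the codewords that disagree with $\hat g_t$ on at most a $3K\rho$ fraction of the sample.
\item Among those of highest rank, output the one of highest priority. If there is none, output $\hat g_t$.
\end{enumerate}

\subsection{Proof Sketch}

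Call the codeword that the last step selects from a set its \emph{leader}. As a ball around $h^*$ grows, its highest rank changes at most $d$ times. By Lemma \ref{lem:center}, it has fewer than $N_d$ codewords of that rank, except just before a change. So, for most scales $\rho$, the balls of radii $\rho$ and $\Gamma\rho$ have the same leader. This leader has error at most $\rho$, and the feedback it causes is too small to move the collected set outside the larger ball. The next stage therefore selects it again. The full proof is in Appendix \ref{app:upper}.

\section{Limits of Recovery for All Other Classes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\Ldim(\cH)=\infty$, $L\ge0$ and $0<\epsilon<c_0/(1+L)$. Any learner that satisfies \eqref{eq:success} has
\[
\sum_{t=1}^T\frac{L^{T-t}}{n_t}\le\frac{400\,\epsilon}{c_0}.
\]
This holds even if all labels are noise-free, $\theta_t=(1,1,0)$, and group $1$ never changes. It also holds if each stage may send the next a message from a finite set, whose size may depend on $T$ and the $n_t$ but not on $D$.
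\end{theorem}

In the hard instances, the rule of every stage has the same confusion matrix in both groups on that stage's data. Replacing equal opportunity by demographic parity or equalized odds therefore does not help. Over an infinite horizon, the theorem forces $\sum_t1/n_t<\infty$ when $L=1$. When $L>1$, \emph{no} sequence of finite sample sizes suffices.

The bound is nearly attained when the biased labels still have Massart noise, for example when $\delta=0$ and $\nu<1/2$ on $\Theta$. Empirical risk minimization then has one-stage error $O((v\log(n_t+1)+\log(t+1))/n_t)$ \cite{MN}, so the recursion matches Theorem \ref{thm:lower} up to logarithmic factors for a fixed class.

\subsection{Proof Sketch}

A class of infinite Littlestone dimension contains arbitrarily long chains of thresholds. On a suitable chain, the learner's behavior depends only on the order of its sample points. We compare two environments. One slightly under-represents the positives near the current threshold, and the other the negatives. Both compensate far from the threshold, so that base rates stay equal. The learner cannot tell them apart, and makes the same mistakes when these are measured in quantiles. The two environments convert these mistakes into true probability mass at different rates. Each mistake therefore widens the gap between the two pipelines, whichever side of the threshold it lies on, and the feedback multiplies this gap by $L$.

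\subsection{Thresholds of Finite Precision}

The chains above are very long. For large gains, a different argument works on small domains. It shows that the exponential dependence on $d$ in Theorem \ref{thm:upper} cannot be made polynomial.

\begin{proposition}\label{prop:finite}
There are constants $L_0,\epsilon_0,c>0$ such that, if $L\ge L_0$, $\epsilon\le\epsilon_0$ and $\cF$ is the class of thresholds on $N$ points, then $n^*(T)\ge c\min\{e^T,N^{1/6}\}$. Here $\Ldim(\cH)=\Theta(\log N)$.
\end{proposition}

Appendix \ref{app:lower} contains the proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:finite}, and completes the proof of Theorem \ref{thm:main}.

\section{Recovering in Self-Labeling Pipelines}\label{sec:self}

So far the environment has chosen the labeling rule. In a \emph{self-labeling pipeline} it chooses only the marginal $P_t$, subject to $\kappa P\le P_t\le P/\kappa$, and the sample of stage $t$ is labeled exactly by $h_{t-1}$. A learner can now encode information for its successor in its own predictions. Selection bias alone still produces the dichotomy. Define $n^{\rm self}(T)$ in the same way as $n^*(T)$.

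\begin{theorem}\label{thm:self}
Fix $\cH$ and $0<\epsilon<c_0/4$. If $\Ldim(\cH)=\infty$, then $n^{\rm self}(T)=\Omega(T)$, even with finite messages, and $n^{\rm self}(T)=O(T\log T)$. Otherwise $n^{\rm self}(T)=O(\log T)$.
\end{theorem}

The main content is the lower bound. The environment deforms the population at each stage while holding the previous sample points in place, so that no comparison between consecutive samples reveals the change. A shortest-path estimate shows that the deformation nevertheless grows at a rate of order $1/n$ per stage. The proof is in Appendix \ref{app:self}.

\section{Impact Statement}

Our results show that an audit of each stage in isolation cannot certify a pipeline. Every stage can be fair and nearly optimal on its own data while the pipeline drifts away from the original decisions for one group.

The results have limits. They are worst-case statements about stylized bias, and they concern pipelines that do not retain the first model or its data. The learner of Theorem \ref{thm:upper} uses a public seed, may output a classifier outside $\cH$, and is not claimed to be computationally efficient. For general $\Theta$, we do not close the roughly quadratic gap in parts 2 and 3 of Theorem \ref{thm:main}.

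\appendix
\section{Proofs}

\subsection{Proofs for Section \ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma \ref{lem:onestep}]
Let $\eta=\Pr(Y=1\mid X,A)$ before the bias is applied, and put
\[
k=\frac{1-r+r\beta_p(1-2\nu)}{1-r+r\beta_n},\qquad \lambda=(1-r)(1-k),\qquad G=k\eta-(1-\eta).
\]
Conditions \eqref{eq:region} say that $(1-\delta)k>\delta$ and $\delta k<1-\delta$. In particular $k>0$. By compactness there is $c_1>0$ such that $G\ge c_1$ where $g=1$ and $G\le-c_1$ where $g=0$.

Let $p\in[1-r,1]$ be the probability that a point is retained. Then $p\cdot\err(f)=\text{const}-\E_{P'}[fB]$, where $B=2\eta-1$ on group $1$ and $B=\beta_p(1-2\nu)\eta-\beta_n(1-\eta)$ on group $0$. The bias preserves the distribution of positives in each group, so
\[
q\Gap(f)=\E_{P'}\Big[f\eta\Big(\frac{1-A}{r}-\frac{A}{1-r}\Big)\Big].
\]
Since $1-\lambda/(1-r)=k$ and $\beta_p(1-2\nu)+\lambda/r=k\beta_n$, we get
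\[
p\cdot\err(f)-\lambda q\Gap(f)=\text{const}-\E_{P'}\big[f\,\beta_n^{1-A}\,G\big].
\]
Subtracting the same identity for $g$, which has $\Gap(g)=0$, gives
\[
p\big(\err(f)-\err(g)\big)-\lambda q\Gap(f)\ge c_1\beta_nP'(f\ne g).
\]
Divide by $p$, and take $\Lambda=1+\max_\Theta|1-k|\ge|\lambda|q/p$ and $c=c_1\min_\Theta\beta_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plain}]
Let $\zeta_t$ be the supremum of the difference between the empirical frequency at stage $t$ and the $\tilde D_t$-probability, in absolute value, over the events
\begin{equation}\label{eq:events}
\{f\ne Y\},\quad\{f=1,Y=1,A=a\},\quad\{Y=1,A=a\},\quad\{f\ne f'\}
\end{equation}
with $f,f'\in\cH$. These events have VC dimension $O(v)$. Apply the VC inequality conditionally on the past, with failure probability $1/(60t^2)$. With probability at least $29/30$, we have $\zeta_t\le C\sqrt{(v+\log(t+1))/n_t}$ for all $t$.

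The probabilities $\tilde D_t(Y=1,A=a)$ are at least a constant $c_2>0$. So empirical true positive rates are within $2\zeta_t/c_2$ of their true values, and the empirical $\Phi$ is within $C\zeta_t$ of $\Phi$. Lemma \ref{lem:onestep} and $P_t\ge\kappa P$ now give
\begin{equation}\label{eq:onestep}
\dist(\hat g_t,g_t)\le C\zeta_t .
\end{equation}
Hence $\dist(h_t,h^*)\le L\dist(h_{t-1},h^*)+C\zeta_t$, and the claim follows by induction.
\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:center}]
On any $d+1$ points, a codeword agrees with some member of $\cH$. A tree of depth $d+1$ shattered by $\cC$ would therefore be shattered by $\cH$, so $\Ldim(\cC)\le d$.

An uncountable class on a countable domain is split by some point into two uncountable classes. Otherwise, deleting the countable side at every point would leave at most one function. Repeating this splitting gives infinite Littlestone dimension. Thus $\cC$ is countable.

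Let $E$ consist of $N_d$ codewords of rank $j$ within distance $\rho$ of $h^*$. Suppose that at some point each label is taken by at least a $1/(4d+2)$ fraction of $E$. One of the two sides has smaller Littlestone dimension than $E$, and we replace $E$ by that side. This can happen at most $d$ times. We end with a set $E$ of size at least $2$ whose minority fraction is below $1/(4d+2)$ at every point. Let $f$ be its pointwise majority.

Wherever $f\ne h^*$, at least half of $E$ differs from $h^*$, so $\dist(f,h^*)\le2\rho$. Now let $|W|\le2d-j$. By a union bound, more than half of $E$ agrees with $f$ on $W$. Hence two distinct $g,g'\in E$ do, and they differ at some point $z$. The classes $\cH[g,W\cup\{z\}]$ and $\cH[g',W\cup\{z\}]$ have Littlestone dimension at least $j$, lie in $\cH[f,W]$, and take opposite values at $z$. So $\Ldim(\cH[f,W])\ge j+1$, and $f\in\cC_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
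For $0\le i\le I+1$ let $B_i=\{f\in\cC:\dist(f,h^*)\le\epsilon\Gamma^{-i}\}$, which contains $h^*$. Let $j_i$ be the highest rank in $B_i$, and $E_i$ the set of its members of that rank. These sets do not depend on the seed.

\medskip\noindent\textbf{Step 1: With probability at least $19/20$, the ball $B_{i-1}$ has a leader and this leader lies in $B_i$.}
The sequence $j_i$ is non-increasing. Call $i\ge2$ \emph{regular} if $j_{i-2}=j_i$. At most $2d$ indices are not regular. For regular $i$ we have $E_i\subseteq E_{i-1}$. Moreover $|E_{i-1}|<N_d$ by Lemma \ref{lem:center}, because $\Gamma\ge2$ and $B_{i-2}$ contains no higher rank. The leader of $B_{i-1}$ is then a uniformly random member of $E_{i-1}$. It lies outside $B_i$ with probability
\[
1-|E_i|/|E_{i-1}|\le\ln|E_{i-1}|-\ln|E_i| .
\]
The regular indices with a given value of $j_i$ are consecutive, so over them these bounds sum to at most $\ln N_d$. Averaging over $i$, the failure probability is at most $(2d+(d+1)\ln N_d)/I\le1/20$.

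\medskip\noindent\textbf{Step 2: The sample estimates distances to $h^*$ up to a constant factor.}
Define $\zeta_t$ by the events \eqref{eq:events}, now with $f,f'\in\cC$. Put $e_{t-1}=\dist(h_{t-1},h^*)$. The VC dimension of $\cC$ is at most $d$. With probability at least $29/30$, for all $t$,
\[
\zeta_t\le Le_{t-1}+\alpha_t,\qquad\text{where }\alpha_t=C\sqrt{(d+\log(t+1))/n_t}.
\]
The first term accounts for the corruption. Inequality \eqref{eq:onestep} depends only on the definition of $\zeta_t$, so $\dist(\hat g_t,h^*)\le Le_{t-1}+C\zeta_t$.

Let $\Delta_t(f)$ be the fraction of the sample on which $f\ne\hat g_t$. It is within $\zeta_t$ of $\tilde D_t(f\ne\hat g_t)$, and the marginal of $\tilde D_t$ lies between $cP$ and $CP$. By the triangle inequality, for a suitable $K=C(1+L)$ and all $f\in\cC$,
\begin{equation}\label{eq:star}
\dist(f,h^*)/K-K(e_{t-1}+\alpha_t)\ \le\ \Delta_t(f)\ \le\ K\dist(f,h^*)+K(e_{t-1}+\alpha_t).
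\end{equation}
Choose $n_t$ so that $\alpha_t\le\epsilon\Gamma^{-I-1}\le\rho$. Since $I=O(d^2\log(d+1))$, this is the stated sample size.

\medskip\noindent\textbf{Step 3: Every stage outputs the same leader.}
The events of Steps 1 and 2 hold together with probability at least $9/10$. Let $f^*\in B_i$ be the leader of $B_{i-1}$. Suppose that $e_{t-1}\le\rho$, as is true for $t=1$. By \eqref{eq:star} and $\Gamma=5K^2$,
\[
B_i\subseteq\{f\in\cC:\Delta_t(f)\le3K\rho\}\subseteq B_{i-1}.
\]
The middle set therefore has leader $f^*$. So $h_t=f^*$ and $e_t\le\rho\le\epsilon$, which completes the induction.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}\label{app:lower}

We use two published results.
\begin{itemize}
\item (Shelah; see \cite{ALMM}.) If $\Ldim(\cF)=\infty$, then for every $N$ there is a \emph{chain} of points $x_1,\dots,x_N$, with functions $f_0,\dots,f_N\in\cF$ such that $f_i(x_j)=1$ if and only if $j>i$.
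\item (Kallenberg \cite[Theorem 7.15]{Kallenberg}.) Let $(Z_J)$ be a random array with values in a Borel space, indexed by the finite sets $J\subset\mathbb N$, whose law is invariant under increasing injections of $\mathbb N$. Then it has the law of an array $Z_J=F((\xi_{J'})_{J'\subseteq J})$. Here $F$ is measurable, and the $\xi_{J'}$ are independent uniform variables, listed according to the order of $J$.
\end{itemize}
The second result lets the Ramsey argument accommodate a shared seed.

\begin{lemma}\label{lem:ramsey}
Fix $k$ and a finite set $\mathcal S$. For every $N$, let $Y^N$ be a random map from tuples of at most $k$ distinct elements of $[N]$ to $\mathcal S$. For all $m$ and $\omega>0$ there are $N$ and an $m$-element set $R\subseteq[N]$ with the following property. Let $J_1,\dots,J_p$ be such tuples from $R$, and let $\pi$ be an injection of their union into $R$ that preserves order within each $J_l$. Then the laws of $(Y^N(J_l))_{l\le p}$ and $(Y^N(\pi J_l))_{l\le p}$ are within total variation distance $\omega$.
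\end{lemma}

\begin{proof}
For a set $J$, let $Z_J$ list the values of $Y^N$ on all orderings of $J$, and let it be constant if $|J|>k$. To an $l$-element set $R'$, associate the law of $(Z_J)_{J\subseteq R'}$, with $R'$ renumbered in order as $[l]$. This law is a point of a fixed finite-dimensional simplex.

Partition the simplex into finitely many parts of total variation diameter at most $1/j$, and apply Ramsey's theorem for each $l\le j$. For large $N$ this gives a $j$-element set $R_j$ in which subsets of equal size have laws within $1/j$ of each other. Pass to a subsequence along which, for every $l$, the law on the first $l$ elements of $R_j$ converges.

The limits define an array on $\mathbb N$ that is invariant under increasing injections, so it has Kallenberg's representation. An injection that preserves order within each $J_l$ only renames the independent variables $\xi_{J'}$. The conclusion thus holds for the limit with $\omega=0$. It follows for the first $m$ elements of $R_j$ when $j$ is large.
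\end{proof}

\paragraph{The hard instances.}
Put $\tau=1-q$, $w=\min\{q,1-q\}/2$ and $\gamma=(1-\kappa)/4$, so that $c_0=r\gamma w$. Group $1$ has a fixed distribution on two points, labeled with base rate $q$ by a non-constant member of $\cF$.

For group $0$, cut $[0,1]$ into at most $m+1$ cells along the grid $\tau+\frac1m\mathbb Z$, and identify the cells in order with the points of a chain. The original marginal is Lebesgue measure, and $h^*(x)=1$ if and only if $x>\tau$. There is no label noise. We generate $n_t$ points of group $0$ at stage $t$. The coin flips that replace some of them by points of group $1$ are treated as part of the learner's randomness.

A \emph{window} is the group $0$ sample of a stage, followed by one further point. Fix all of the learner's randomness, including the seed. Its \emph{table} on a tuple of chain points records its outgoing message and its prediction at the last point, when the earlier points form its sample. The table does so for every stage $t\le T$ with that sample size, every labeling and every incoming message. Tables take finitely many values. We choose the chain by applying Lemma \ref{lem:ramsey} to these random tables, with $m+1$ points and $\omega=1/m$. The chain depends on the learner, but not on the value of the seed.

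\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a small $\iota>0$. We take an integer $M$ sufficiently large, and then $m$ sufficiently large.

\medskip\noindent\textbf{Step 1: Two environments.}
For $\sigma=\pm1$ and $|s|\le\gamma w$, let $\phi_{s,\sigma}$ be the piecewise linear bijection of $[0,1]$ that fixes $0$ and $1$ and maps
\[
\tau-w\mapsto\tau+s-(1-\sigma\gamma)w,\qquad \tau\mapsto\tau+s,\qquad \tau+w\mapsto\tau+s+(1+\sigma\gamma)w .
\]
Its slopes lie in $[1-2\gamma,1+2\gamma]$. So for uniform $U$, the density of $\phi_{s,\sigma}(U)$ lies in $[\kappa,1/\kappa]$. If $s$ is a multiple of $1/m$, labeling by the threshold $\tau+s$ gives a fair Massart distribution whose rule is at distance $r|s|$ from $h^*$.

Environment $\sigma$ starts with $s_1=0$ and uses $\phi_t=\phi_{s_t,\sigma}$ at stage $t$. The sample is $\phi_t(U_t)$, where $U_t$ consists of $n_t$ independent uniform variables. Its labels record which of these variables exceed $\tau$.

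The environment then evaluates $h_t$ at $\phi_t(V_t)$, where $V_t$ consists of $M$ fresh uniform test variables. Let $a_t$ be the fraction of them that lie in $(\tau,\tau+w)$ and are predicted $0$. Let $b_t$ be the fraction that lie in $(\tau-w,\tau)$ and are predicted $1$. Put
\begin{equation}\label{eq:mu}
\mu_t=s_t+(1+\sigma\gamma)a_t-(1-\sigma\gamma)b_t .
\end{equation}
To obtain $s_{t+1}$, take $L\,\mathrm{sign}(\mu_t)\max\{|\mu_t|-\iota,0\}$, clip it to $[-\gamma w,\gamma w]$, and round it toward zero to a multiple of $1/m$.

The interval $\phi_t([\tau-w,\tau+w])$ contains $\tau$. Given $h_t$ and $s_t$, the mean of $\mu_t$ is therefore the integral of $h^*-h_t$ over this interval. By Hoeffding's inequality, for large $M$ and with probability at least $0.99$,
\begin{equation}\label{eq:acc}
|\mu_t|\le\dist(h_t,h^*)/r+\iota\qquad\text{for all }t\le T .
\end{equation}
On this event every move satisfies \eqref{eq:legal}. The process then coincides with that of a legal environment, which plays $D$ as soon as a move would be illegal.

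Call a run \emph{good} if \eqref{eq:acc} holds and $\dist(h_t,h^*)\le\epsilon$ for all $t\le T$. For each $\sigma$, the run is good with probability at least $0.89$. A good run has no clipping, because $L\epsilon/r<\gamma w$. Hence it satisfies
\begin{equation}\label{eq:good}
|s_{t+1}-L\mu_t|\le L\iota+1/m,\qquad|\mu_T|\le\epsilon/r+\iota .
\end{equation}

\medskip\noindent\textbf{Step 2: The learner behaves alike in both environments.}
The number of possible maps $\phi_t$ is bounded independently of $m$, since each is determined by $\sigma$ and the earlier pairs $(a_l,b_l)$. So, except with probability $O(1/m)$, no two of the variables in $(U_t,V_t)_{t\le T}$ land in the same cell under any of these maps. Condition on such values of the variables.

A \emph{transcript} lists all messages and all test predictions. A given transcript determines the maps $\phi_t$ in both environments. The event that it occurs is then an event about the tables on the windows $(\phi_t(U_t),\phi_t(u))$, for $t\le T$ and $u\in V_t$. Since $\phi_t$ is increasing, corresponding windows in the two environments have the same order and the same sample labels. By Lemma \ref{lem:ramsey}, the two probabilities of the transcript differ by at most $1/m$.

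The number of transcripts does not depend on $m$. For large $m$, we can thus couple the two runs so that all pairs $(a_t,b_t)$ agree with probability at least $0.99$.

\medskip\noindent\textbf{Step 3: The learner makes errors of order $1/n_t$.}
Work in environment $+1$. Let $W_t$ be the interval centered at $\tau$ of length $\ell_t=w/(100n_t)$. With probability at least $0.99$, it contains no variable of $U_t$. In that case, reflecting a test variable $u\in W_t$ about $\tau$ reverses its correct label and preserves the order of its window. The argument of Step 2, applied to the earlier stages and this one window, shows that the reflection changes the law of the prediction by $o(1)$ as $m\to\infty$.

Let $y_t$ be the fraction of test variables that lie in $W_t$ and are mispredicted. We obtain $\E y_t\ge0.495\,\ell_t-o(1)$. The fraction that lie in $W_t$ has mean $\ell_t$ and variance at most $1/M$. So $\E\min\{y_t,\ell_t\}\ge0.49\,\ell_t$ for large $M$ and $m$. The ratio
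\[
\frac{\sum_tL^{T-t}\min\{y_t,\ell_t\}}{\sum_tL^{T-t}\ell_t}
\]
lies in $[0,1]$ and has mean at least $0.49$. It is therefore at least $1/4$ with probability at least $0.32$. As $y_t\le a_t+b_t$, with at least this probability,
\begin{equation}\label{eq:errors}
\sum_tL^{T-t}(a_t+b_t)\ge\frac{w}{400}\sum_t\frac{L^{T-t}}{n_t}.
\end{equation}

\medskip\noindent\textbf{Step 4: The errors accumulate.}
With probability at least $0.32-2(0.11)-0.01>0$, both runs are good, their pairs $(a_t,b_t)$ agree, and \eqref{eq:errors} holds. On this event \eqref{eq:mu} gives
\[
\mu_t^+-\mu_t^-=(s_t^+-s_t^-)+2\gamma(a_t+b_t).
\]
Iterating with \eqref{eq:good},
\[
\frac{2\epsilon}{r}+2\iota\ \ge\ \mu_T^+-\mu_T^-\ \ge\ \frac{2\gamma w}{400}\sum_t\frac{L^{T-t}}{n_t}-O(\iota+1/m),
\]
where the implied constant depends only on $L$ and $T$. Let $m\to\infty$ and then $\iota\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
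We may assume that $N$ is large. Let $n\le cN^{1/6}$, with $c$ small. We show that every learner fails within $\ln n+O(1)$ stages.

Fix a small constant $w'>0$. For $x\in[-1,2]$, let $D^x$ be the noise-free distribution with group $1$ as above, in which the first $\lfloor N(\tau+w'x)\rfloor$ points of group $0$ are negative. Within group $0$, these points share mass $\tau$ equally, and the others share mass $q$ equally. For small $w'$, any two of these marginals are within a factor $1/\kappa$ of each other.

Define $\mathrm{loc}(h)$ by requiring that $h(\cdot,0)$ has $N(\tau+w'\mathrm{loc}(h))$ zeros. There is a constant $C_1\ge1$ such that, when $D=D^x$,
\begin{itemize}
\item the total variation distance from $D^y$ to $D^x$, and the distance between their rules, are both at most $C_1(|x-y|+1/N)$;
\item $\dist(h,h^*)\ge|\mathrm{loc}(h)-x|/C_1-C_1/N$ for every $h$.
\end{itemize}

Draw $x$ uniformly from $[0,1]$, and set $D=D^x$ and $\rho_1=1/(200C_1n)$. At stage $t$, present $D^y$ for a uniform $y\in[x-\rho_t,x+\rho_t]$. Put $R_t=|\mathrm{loc}(h_t)-x|$ and $\rho_{t+1}=\min\{e^6R_t,1\}$.

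Given the seed, let $Q_t$ be the law of $\mathrm{loc}(h_t)$ on data from $D^y$, integrated over $y\in[-1,2]$. This measure has mass $3$ and does not depend on $x$. Let $Q_t^*(x)=\sup_{u>0}Q_t([x-u,x+u])/(2u)$. The Hardy--Littlewood maximal inequality on the line gives $\Pr_x(Q_t^*(x)>u)\le6/u$. Also,
\[
\Pr(R_t\le e^{-z}\rho_t\mid x,\text{seed},\text{past})\le e^{-z}Q_t^*(x).
\]
Integrating these two tail bounds, $Z_t=\max\{\ln(\rho_t/R_t),0\}$ has mean at most $2+\ln6<4$.

Let $T_0$ be the least integer with $\rho_1e^{T_0}>1$. By Markov's inequality, $\sum_{t\le T_0}Z_t\le5T_0$ with probability at least $1/5$. On this event $R_t\ge\rho_1e^{6(t-1)-5T_0}$, up to and including the first stage at which $R_t>e^{-6}$. That stage therefore occurs by time $T_0$. Until then $R_t\ge e^{-5}\rho_1^6\ge2C_1^2/N$, and so $\dist(h_t,h^*)\ge R_t/(2C_1)$. All moves after the first are thus legal if $L\ge2C_1^2(e^6+1)$, and the error reaches more than $\epsilon_0=e^{-6}/(2C_1)$.

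Replacing the first move by the legal move $D^x$ changes probabilities by at most $nC_1(\rho_1+1/N)\le0.01$. For some $x$, the learner therefore fails with probability at least $0.19$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from Theorem \ref{thm:upper} and Proposition \ref{prop:plain}. The lower bounds in parts 2 and 3 follow from Theorem \ref{thm:lower} with $n_t=n$. It remains to show that $n^*(T)=\Omega(\log T)$ in all cases.

Take non-constant $f,f'\in\cF$ that differ at a point $x$. Consider two noise-free original distributions that agree on group $1$. On group $0$ they use the rules $f$ and $f'$, each with base rate $q$ on a two-point support containing $x$. In both, $(x,0)$ has mass at least $r\min\{q,1-q\}>\epsilon$.

Let the environment always present the original distribution. Couple the seeds, the coins and the group $1$ samples of the two runs. If some stage sees only group $1$, its outputs in the two runs coincide and one run fails. Hence $1-(1-(1-r)^n)^T\le1/5$, which forces $n=\Omega(\log T)$.
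\end{proof}

\subsection{Proofs for Section \ref{sec:self}}\label{app:self}

\begin{proof}[Proof of Theorem \ref{thm:self}]
If $\Ldim(\cH)<\infty$, let $\Delta_t(f)$ be the empirical error of $f$. It satisfies \eqref{eq:star}, so the proof of Theorem \ref{thm:upper} gives $O(\log T)$. For any $\cH$, output a member consistent with the sample. By the realizable VC bound, with probability at least $9/10$ we have $\dist(h_t,h_{t-1})\le C(v\log n+\log T)/n$ for all $t\le T$. Summing gives $O(T\log T)$.

For the lower bound, use the hard instances of Appendix \ref{app:lower}. Add to each message the labels that $h_t$ gives to the two points of group $1$. We may assume that $n\le e^{T-1}/20$, as otherwise there is nothing to prove.

\medskip\noindent\textbf{Step 1: Two environments.}
Let $U_1,\dots,U_T$ be independent $n$-tuples of independent uniform variables. Define $\psi_1=0$ and
\[
\psi_{t+1}(x)=\min\Big\{x,\ 1-x,\ \min_{u\in U_t}\big(\psi_t(u)+|x-u|\big)\Big\}.
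\]
By induction, $\psi_t$ is $1$-Lipschitz and $0\le\psi_t(x)\le\min\{x,1-x\}$. It follows that $\psi_{t+1}=\psi_t$ on $U_t$. The maps $\phi_t^\pm(x)=x\pm\gamma\psi_t(x)$ are increasing bijections of $[0,1]$, with slopes in $[1-\gamma,1+\gamma]$.

Environment $\pm$ presents the points $\phi_t^\pm(U_t)$ at stage $t$. This is legal, since $\phi_t^\pm$ depends only on $U_1,\dots,U_{t-1}$. The environment can draw these earlier variables from their conditional law given the past samples.

\medskip\noindent\textbf{Step 2: The deformation grows linearly.}
Let $S$ be the minimum of $\sum_{t<T}|u_{t+1}-u_t|$ over all choices $u_t\in U_t$. Unrolling the recursion gives $\psi_{T+1}(x)\ge\min\{x,1-x,S\}$.

Put $\ell=\min\{w,(T-1)/(15n)\}$. For each of the $n^T$ choices of indices, the $T-1$ increments have joint density at most $1$. By the formula for the volume of an $\ell_1$ ball,
\[
\Pr(S<\ell)\le n^T\frac{(2\ell)^{T-1}}{(T-1)!}\le n\Big(\frac{2e\ell n}{T-1}\Big)^{T-1}\le ne^{-(T-1)}\le\frac1{20}.
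\]
Let $V$ be uniform on $(\tau-\gamma\ell,\tau+\gamma\ell)$. If $S\ge\ell$, then $\psi_{T+1}(V)\ge\ell$, and so $\phi_{T+1}^-(V)<\tau<\phi_{T+1}^+(V)$. The classifier $h^*$ gives these two points opposite labels.

\medskip\noindent\textbf{Step 3: The learner cannot detect the deformation.}
Condition on $U_1,\dots,U_T,V$. Except with probability $O(1/m)$, the sample points and the test point $\phi_{T+1}^\pm(V)$ occupy distinct cells in each environment. The first labeled sample is the same in both. The final prediction is a fixed function of its labels and of the tables on the windows
\[
\big(\phi_t^\pm(U_t),\phi_{t+1}^\pm(u)\big),\qquad\text{with }u\in U_{t+1}\text{ for }t<T,\text{ and }u=V\text{ for }t=T .
\]
Since $\phi_t^\pm=\phi_{t+1}^\pm$ on $U_t$, such a window is ordered like $(U_t,u)$ in both environments. By Lemma \ref{lem:ramsey}, the two laws of the final prediction are within $1/m$ of each other.

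For large $m$, the two error probabilities at the test point therefore sum to at least $0.9$. In one environment, the fraction of values of $V$ on which $h_T$ errs has mean at least $0.45$. This fraction is at least $1/4$ with probability greater than $1/4$, and then
\[
\dist(h_T,h^*)\ge r(1-\gamma)\cdot2\gamma\ell/4\ge r\gamma\ell/4 .
\]
So \eqref{eq:success} requires $\ell\le4\epsilon/(r\gamma)<w$. By the definition of $\ell$, this gives $n\ge r\gamma(T-1)/(60\epsilon)$.
\end{proof}

\end{document}
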